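# Sprecher's Universal Mapping as a Series of Translates of One Cantor Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—*For any sequence of positive integrally independent weights, Sprecher obtained one increasing continuous function $\psi$ whose translates serve as the inner functions of Kolmogorov's superposition theorem on the unit cube of every dimension $n\ge2$. We give a short, self-contained proof in which $\psi$ is a rapidly convergent series of rational translates of a fixed Cantor function. The proof needs no recursive definition of function values, no Baire category argument, and no estimates on small cubes. It retains the $2n+1$ terms and Sprecher's shift constants.*

**Keywords**—Superpositions, Kolmogorov, Universal inner function, Cantor function, Feedforward neural networks.

Throughout, $\mathcal R$ is the real line, $\mathcal E^n=[0,1]^n$, and $e=\sum_{j\ge0}1/j!$. A sequence $\{\lambda_k\}$ is called **integrally independent** if no nontrivial finite combination of its terms with integer (equivalently, rational) coefficients vanishes.

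Kolmogorov (1957) proved that for $n\ge2$ every continuous $f:\mathcal E^n\to\mathcal R$ has the form

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\psi_{pq}(x_p)\Big],\tag{1}$$

where all the functions are continuous and the $\psi_{pq}$ do not depend on $f$. Sprecher (1965) replaced the $\psi_{pq}$ by multiples of translates of one function, and Sprecher (1993) made that function independent of $n$. We give a simpler proof of this last result, in the following form.

THEOREM 1. *To every sequence $\{\lambda_k\}$ of positive integrally independent numbers there corresponds a continuous strictly increasing function $\psi:\mathcal R\to[0,1]$ for which the following holds. If $n\ge2$, if $a-e$ is rational, and if $f:\mathcal E^n\to\mathcal R$ is continuous, then*

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\lambda_p\psi(x_p+qa)\Big]\tag{2}$$

*for some continuous functions $\Phi_q:\mathcal R\to\mathcal R$ with $|\Phi_q|\le\max|f|$.*

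To recover Theorem 1 of Sprecher (1993), restrict $\psi$ to $\mathcal D_1=[0,1+1/5!]$ and take for $a$ his constant $a_n=\sum_{j\ge2n+2}1/j!$. It differs from $e$ by a rational number, and $2na_n<1/(2n+1)!\le1/5!$ by (4) below, so all arguments of $\psi$ lie in $\mathcal D_1$. His neural network corollary is formula (2) read as a feedforward network: the element $\psi$ serves every $n$, and only the elements $\Phi_q$ depend on $f$.

Earlier proofs obtain the inner functions in two main ways. The first prescribes them on finer and finer grids, and must then verify that the limit is continuous and monotone and varies little on certain intervals. This is the method of Sprecher (1993), who refers to earlier papers for the outer functions; see also Katsuura and Sprecher (1994). Braun and Griebel (2009) show how delicate such verifications can be.

The second way, the simplest previously known to us, is the category argument of Hedberg (1971) and Kahane (1975); see Morris (2021) and Dzhenzher and Skopenkov (2021) for expositions. For each $f$ in a countable dense family, one shows that the inner functions giving an approximate representation of $f$ form an open dense set. Density is proved by approximating arbitrary inner functions by staircases and adjusting the heights of the steps. One then applies Baire's theorem and passes to general $f$. In its usual form this gives $2n+1$ unrelated inner functions for a fixed $n$. For Theorem 1, the staircases would also have to be translates of one another, and all $n$ would have to be accommodated.

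Here these steps are replaced by the formula

$$\psi(t)=\sum_{j=1}^\infty\varepsilon_j\,c(t-r_j),\tag{3}$$

where $c$ is a fixed Cantor function, $r_j$ runs through the rationals, and the $\varepsilon_j$ are rapidly decreasing positive rationals. Continuity and strict monotonicity are immediate. The key point is that, for every $k$, the first $k$ terms all do their growing inside the same periodic system of narrow gaps. Each partial sum is therefore already a staircase with rational steps, and nothing has to be approximated or adjusted. For the outer functions, we separate two level sets of $f$ instead of sampling $f$ on small cubes.

Several ingredients are borrowed. The count of $n+1$ terms against $n$ and the successive correction of errors are Kolmogorov's. The use of rational values with independent weights, the factorial gaps, and their covering property (Lemma 3, proved afresh) are taken from Sprecher (1993). Summing Cantor functions is a classical way to get a strictly increasing singular function (Folland, 1999, Section 3.5), although we have not seen it used for superpositions. The link between superpositions and separation properties is developed in Sternfeld (1989), and our final step imitates the usual proof of the Tietze extension theorem. No result of these works is assumed below.

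## CONSTRUCTION OF THE FUNCTION $\psi$

For $k\ge1$ put

$$\theta_k=\sum_{j>k}\frac{k!}{j!}<\sum_{i\ge1}\frac1{(k+1)^i}=\frac1k,\tag{4}$$

and let $G_k$ be the union of the open *gaps*

$$\Big(\frac{i}{k!},\ \frac{i+\theta_k}{k!}\Big),\qquad i=0,\pm1,\pm2,\dots$$

Let $b_1,b_2,\dots$ be independent tosses of a fair coin with values $0$ and $1$, and define

$$X=\sum_{j\ge1}\frac{b_j}{j!},\qquad c(t)=\operatorname{Prob}(X\le t).$$

Thus $c:\mathcal R\to[0,1]$ is the nondecreasing Cantor function that sends $\sum b_j/j!$ to $\sum b_j/2^j$.

LEMMA 1. *The function $c$ is continuous, vanishes for $t<0$, and is positive for $t>0$. For every $k\ge1$, its values outside $G_k$ are integer multiples of $2^{-k}$.*

*Proof.* Two sequences of tosses that first differ in place $k$ give values of $X$ at least $(1-\theta_k)/k!>0$ apart. Hence each value of $X$ has probability zero, and $c$ is continuous. The next two assertions follow from $X\ge0$ and $c(\theta_k/k!)\ge2^{-k}$.

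Each of the $2^k$ outcomes of the first $k$ tosses confines $X$ to the closure of one gap of $G_k$. If $t\notin G_k$, that gap lies wholly to one side of $t$. So $2^kc(t)$ is the number of outcomes whose gap lies to the left of $t$. ∎

List all rational numbers as $r_1,r_2,\dots$, with repetitions allowed, so that each $j!\,r_j$ is an integer. (Take any list and delay its entries by inserting zeros.) Put $\varepsilon_1=1/2$. Once positive rationals $\varepsilon_1,\dots,\varepsilon_k$ are chosen, let

$$\psi_k(t)=\sum_{j=1}^k\varepsilon_j\,c(t-r_j),\qquad V_k=\{\psi_k(t):t\notin G_k\}.$$

Translation by any of $r_1,\dots,r_k$ leaves $G_k$ unchanged. By Lemma 1, therefore, *$V_k$ is a finite set of rational numbers.* Choose a positive rational $\varepsilon_{k+1}\le\varepsilon_k/2$ such that

$$2\varepsilon_{k+1}\sum_{p=1}^k\lambda_p<\Big|\sum_{p=1}^k\lambda_p(u_p-v_p)\Big|\tag{5}$$

for each of the finitely many choices of $u_p,v_p\in V_k$ that make the right side nonzero.

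Now define $\psi$ by (3). Since $\varepsilon_j\le2^{-j}$, the series converges uniformly to a continuous function with values in $[0,1]$, and its tails $\tau_k=\psi-\psi_k$ satisfy

$$0\le\tau_k\le2\varepsilon_{k+1}\le2^{-k}.\tag{6}$$

Every term of (3) is nondecreasing. If $s<t$, some $r_j$ lies strictly between them, and then $c(s-r_j)=0<c(t-r_j)$. Hence $\psi$ is strictly increasing.

LEMMA 2. *Let $n\le k$, and let $s_1,\dots,s_n,t_1,\dots,t_n$ lie outside $G_k$. If $\sum_{p=1}^n\lambda_p\psi(s_p)=\sum_{p=1}^n\lambda_p\psi(t_p)$, then $|\psi(s_p)-\psi(t_p)|\le2^{-k}$ for every $p$.*

*Proof.* Put $u_p=\psi_k(s_p)$ and $v_p=\psi_k(t_p)$ for $p\le n$, and take any $u_p=v_p\in V_k$ for $n<p\le k$. By the hypothesis and (6),

$$\Big|\sum_{p=1}^k\lambda_p(u_p-v_p)\Big|=\Big|\sum_{p=1}^n\lambda_p\big[\tau_k(t_p)-\tau_k(s_p)\big]\Big|\le2\varepsilon_{k+1}\sum_{p=1}^k\lambda_p.$$

By (5) the left side is zero, and integral independence gives $u_p=v_p$ for all $p$. Thus $\psi(s_p)-\psi(t_p)=\tau_k(s_p)-\tau_k(t_p)$, and (6) applies. ∎

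## PROOF OF THEOREM 1

Fix $n\ge2$ and a number $a$ with $a-e$ rational. For $x\in\mathcal E^n$ and $q=0,1,\dots,2n$, write

$$\xi_q(x)=\sum_{p=1}^n\lambda_p\psi(x_p+qa).$$

LEMMA 3. *Let $k\ge2n+1$ be so large that $k!\,(a-e)$ is an integer. Then for each real $t$, at most one of the points $t,t+a,\dots,t+2na$ lies in $G_k$.*

*Proof.* If two points of $G_k$ differ by $d$, then $k!\,d$ is at distance less than $\theta_k$ from an integer. But for $1\le m\le2n$ we have $k!\,ma\equiv k!\,me\equiv m\theta_k\pmod 1$, and $\theta_k\le m\theta_k<1-\theta_k$ by (4). ∎

LEMMA 4. *For any disjoint closed sets $A,B\subset\mathcal E^n$ there are continuous functions $g_q:\mathcal R\to[-1,1]$ such that $h=\sum_{q=0}^{2n}g_q\circ\xi_q$ satisfies $h\ge1$ on $A$ and $h\le-1$ on $B$.*

*Proof.* Since $\psi$ is continuous and one-to-one and $A\times B$ is compact, we can fix $k$ as in Lemma 3 and so large that

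$$\max_p|\psi(x_p+qa)-\psi(y_p+qa)|>2^{-k}\qquad(x\in A,\ y\in B,\ 0\le q\le2n).\tag{7}$$

Consider the compact sets

$$S_q=\{x\in\mathcal E^n:\ x_p+qa\notin G_k\text{ for all }p\}.$$

By (7) and Lemma 2, the compact sets $\xi_q(A\cap S_q)$ and $\xi_q(B\cap S_q)$ are disjoint. Take a continuous $g_q:\mathcal R\to[-1,1]$ equal to $1$ on the first and to $-1$ on the second.

By Lemma 3, each of the $n$ coordinates of a point $x$ excludes it from at most one $S_q$. So $x$ belongs to at least $n+1$ of these $2n+1$ sets. Hence $h(x)\ge(n+1)-n=1$ if $x\in A$, and likewise $h(x)\le-1$ if $x\in B$. ∎

To obtain (2), we may assume by scaling that $\max|f|=1$, the case $f=0$ being trivial. Apply Lemma 4 to $A=\{f\ge\frac12\}$ and $B=\{f\le-\frac12\}$, and put $\gamma=1/(4n+4)$. Then

$$|\gamma h|\le(2n+1)\gamma=\tfrac12-\gamma.$$

On $A$ we therefore have $0\le f-\gamma h\le1-\gamma$, and on $B$ we have $0\le\gamma h-f\le1-\gamma$. Elsewhere $|f-\gamma h|\le\frac12+(\frac12-\gamma)=1-\gamma$. Consequently

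$$f=\gamma\sum_{q=0}^{2n}g_q\circ\xi_q+(1-\gamma)f_1,$$

where $f_1$ is continuous and $|f_1|\le1$.

This step used only that $f$ is continuous and $|f|\le1$, so it can be repeated with $f_1$, and so on. After $N$ steps we have continuous functions $g_{q,i}:\mathcal R\to[-1,1]$ with

$$f=\sum_{q=0}^{2n}\ \sum_{i=0}^{N-1}\gamma(1-\gamma)^i\,g_{q,i}\circ\xi_q+(1-\gamma)^Nf_N,\qquad|f_N|\le1.\tag{8}$$

The series $\Phi_q=\sum_{i\ge0}\gamma(1-\gamma)^ig_{q,i}$ converge uniformly, so each $\Phi_q$ is continuous, and $|\Phi_q|\le1$. Letting $N\to\infty$ in (8) gives (2). ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal R$ | real line |
| $\mathcal E^n$ | the cube $[0,1]^n$ |
| $\mathcal D_1$ | the interval $[0,1+1/5!]$ |
| $\theta_k$ | fractional part of $k!\,e$ |
| $G_k$ | union of the open gaps $(i/k!,\,(i+\theta_k)/k!)$ |
| $c$ | distribution function of $\sum b_j/j!$ |
| $\psi_k,\ \tau_k$ | $k$th partial sum and tail of (3) |
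| $V_k$ | set of values of $\psi_k$ outside $G_k$ |
| $\xi_q$ | $q$th weighted sum in (2) |
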